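\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{paralist}
\usepackage{indentfirst}

\DeclareMathOperator{\ans}{ans}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{The search game for two players on sparse graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two players take turns guessing a hidden, uniformly random vertex of a connected labeled graph. A wrong guess is answered with its least neighbor on a shortest path to the target, and every guess must be consistent with the earlier answers. Boppana and Lewis showed that on trees neither player has a large advantage, under optimal or random play. We study how much of this fairness remains on sparse graphs.

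On graphs of treewidth at most $k$, optimal play gives the first player a winning probability between $1/(k+1)$ and $k/(k+1)$ (asymptotically), and both bounds are sharp. On large graphs of average degree at most $d$, the smallest possible winning probability of the first player has order $1/d$, whether both players are optimal or both are random. We also construct arbitrarily large graphs of average degree at most $d$ on which an optimal first player \emph{loses} to a random opponent with probability $1-O(\log d/\sqrt d)$.
\end{abstract}

\section{Introduction}

We study a guessing game played on a connected labeled graph $G$ with $n$ vertices. One vertex, chosen uniformly at random, is the hidden target. Two players take turns naming a vertex that could still be the target, and whoever names the target wins. After a wrong guess $v$, both players are shown a neighbor of $v$ on a shortest path to the target. If there are several such neighbors, they are shown the one with the least label.

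When $G$ is a tree, this is the game of Boppana and Lewis~\cite{BL}, which is based on the search model of Onak and Parys~\cite{OP}. They proved that under optimal play the first player wins with probability $\lceil n/2\rceil/n$ on every tree. They also proved that an optimal player beats a random one with probability between $9/16$ and $2/3$ (asymptotically), and that each of two random players wins with probability between $13/30$ and $17/30$ (for $n\ge2$). Andrews~\cite{Andrews} later analyzed the mis\`ere game on paths and stars.

Boppana and Lewis~\cite[Section~6.1]{BL} proposed playing on general graphs, with the shortest-path answers of Emamjomeh-Zadeh, Kempe, and Singhal~\cite{EKS}. (That one-player model allows ties to be broken arbitrarily; a game needs a definite rule.) They observed that on $K_n$ the first player's chance is only $1/n$. We know of no other result on this game beyond trees. The example suggests that density is the obstacle, and that the bounds for trees might extend to large sparse graphs. We show that none of the three does.

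For optimal play on graphs of treewidth at most $k$, we prove that the first player's winning probability lies between $\frac1{k+1}$ and $\frac{k}{k+1}+\frac1{(k+1)n}$. Every multiple of $1/n$ in this range occurs, except possibly the smallest. The case $k=1$ is the theorem for trees. The examples that favor the second player cannot be made by gluing cliques at vertices: if all blocks of $G$ are cliques of order at most $\omega$, then the first player wins with probability at least $\frac12-\frac{\omega-2}{2n}$.

Our main construction concerns random play. It gives arbitrarily large graphs of average degree at most $d$ on which an optimal first player beats a random opponent with probability only $O(\log d/\sqrt d)$. On these graphs the length of the game is almost determined in advance, whatever the first player does. This probability can never be less than $1/(d+1)$. When both players are optimal, or both are random, we obtain matching bounds of order $1/d$. All of these examples contain a few vertices of large degree, and those for random play rely on the tie-breaking rule.

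Section~\ref{sec:background} sets up notation. Sections~\ref{sec:optimal}, \ref{sec:mixed}, and~\ref{sec:random} treat games with zero, one, and two random players, respectively. Section~\ref{sec:questions} lists some questions that remain open.

\section{Background and notation}
\label{sec:background}

Our graphs are finite, simple, and connected, and their vertices are ordered by their labels. We write $[q]$ for $\{1,\dots,q\}$. For distinct vertices $v$ and $t$, call a neighbor $u$ of $v$ \emph{valid} for $t$ if $\dist(u,t)=\dist(v,t)-1$. The \emph{answer} $\ans(v,t)$ is the least valid neighbor.

A \emph{candidate} is a vertex that could still be the target, and a \emph{position} is the set $S$ of current candidates. Given the history of the game, the target is uniform on $S$. A guess $v\in S$ partitions $S\smallsetminus\{v\}$ into \emph{classes} according to the value of $\ans(v,\cdot)$. There are at most $\deg(v)$ classes, and the one containing the target is the next position. Degrees and distances always refer to the whole graph.

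Fix a deterministic strategy for each player. As the target varies, each vertex $v$ is guessed in exactly one position $S_v$. The \emph{decision tree} is the rooted tree on $V(G)$ whose root is the first guess, and in which the children of $v$ are the guesses made in the classes of $S_v\smallsetminus\{v\}$. Thus $S_v$ consists of $v$ and its descendants. We say that the first player \emph{collects} the vertices at even depth, and the second player collects the others. A player wins exactly when they collect the target.

Let $W(S)$ be the number of vertices of $S$ collected by the player who moves first in position $S$, when both play optimally. Write $W(G)$ for $W(V(G))$, so that the first player's winning probability under optimal play is $W(G)/n$.

A \emph{random player} always guesses a uniformly random candidate. We will need two simple facts about such players.

\begin{lemma}\label{lemma:random} \
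\begin{enumerate}[(a)]
\item The guesses of one or two random players can be generated by choosing a single uniformly random permutation of $V(G)$, and always guessing the candidate that comes first in it.
\item Let $U$ be a fixed set of vertices. If the $j$th turn belongs to a random player, then the probability that a $j$th guess is made and lies in $U$ is at most $|U|/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), learning which element of $S$ comes first reveals nothing about the relative order of the others, and that element is never a candidate again. For (b), given the history, the $j$th guess and the target have the same distribution. So the probability in question is the probability that a $j$th guess is made and the target lies in $U$.
\end{proof}

\section{Two optimal players}
\label{sec:optimal}

In this section we prove bounds in terms of treewidth and degrees, and then give examples showing that they are sharp. The last subsection deals with graphs built from cliques.

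\subsection{Treewidth and degrees}

Recall that a \emph{tree decomposition} of $G$ assigns a set of vertices, called a \emph{bag}, to each node of some tree. Each edge of $G$ must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The graph has \emph{treewidth} at most $k$ if this can be done with bags of size at most $k+1$.

On a tree it is always optimal to guess a leaf of the current position~\cite{BL}. The following lemma supplies a substitute for leaves. Note that shortest paths between candidates may leave the position.

\begin{lemma}\label{lemma:few classes}
If $G$ has treewidth at most $k$, then every nonempty set $S$ of vertices contains a guess that produces at most $k$ classes.
\end{lemma}

\begin{proof}
Root a tree decomposition with bags of size at most $k+1$. The \emph{top} of a vertex is the node nearest the root whose bag contains it. Choose $v\in S$ whose top is deepest, and let $Z$ be the bag of that node.

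We claim that every path from $v$ to another vertex $t\in S$ meets $Z\smallsetminus\{v\}$. This is clear if $t\in Z$. Otherwise, by the choice of $v$, the vertex $t$ occurs in no bag at or below the top of $v$. The second vertex of the path does occur in such a bag, because it shares a bag with $v$. Hence the part of the path after $v$ meets $Z$.

Now let $u=\ans(v,t)$. Take a shortest path from $v$ to $t$ through $u$, and a vertex $z\in Z\smallsetminus\{v\}$ on it. Then $u$ is valid for $z$, and every neighbor of $v$ that is valid for $z$ is valid for $t$. Therefore $u=\ans(v,z)$, which leaves at most $k$ possibilities for $u$.
\end{proof}

\begin{theorem}\label{thm:bounds}
Let $G$ be a graph on $n$ vertices.
\begin{enumerate}[(a)]
\item If $G$ has treewidth at most $k$, then
\[
\frac{n}{k+1}\le W(G)\le\frac{kn+1}{k+1}.
\]
\item If $G$ has average degree at most $d$, then
\[
W(G)\ge\sum_{v\in V(G)}\frac1{\deg(v)+1}\ge\frac n{d+1}.
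\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If a player always uses Lemma~\ref{lemma:few classes}, then each of their vertices has at most $k$ children in the decision tree. Each of the opponent's vertices is such a child or is the root. Applying this to the two players in turn gives $n-W(G)\le kW(G)$ and $W(G)-1\le k(n-W(G))$.

(b) We adapt the greedy proof of the Caro--Wei bound for independent sets~\cite{Caro,Wei}. Give each vertex $u$ the weight $1/(\deg(u)+1)$, and let the first player always guess a candidate $v$ of least degree. Then $v$ and its children are at most $\deg(v)+1$ vertices, each of weight at most $1/(\deg(v)+1)$. These groups partition $V(G)$, so their number is at least the total weight. The second inequality follows from convexity.
\end{proof}

Since $W(G)$ is an integer, part (a) with $k=1$ gives $W(G)=\lceil n/2\rceil$, which is \cite[Theorem~3.1]{BL}.

\subsection{Windmills}

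Take a vertex $w$ with the least label, and disjoint sets of further vertices, called \emph{blades}, each of size at least $2$. For each blade $Q$, place a complete graph on $Q\cup\{w\}$ and then delete a matching that covers $Q$. We call the result a \emph{windmill}. Each $x\in Q$ has exactly one non-neighbor $x^*$ in $Q\cup\{w\}$. Together with $w$, a blade of size $3$ forms a $4$-cycle, and a blade of size $5$ forms an octahedron.

A complete graph on $r+1$ vertices with an edge removed has a tree decomposition with two bags of size $r$. Hence a windmill whose blades have size at most $k+1$ has treewidth at most $k$.

The next lemma shows that the second player can force the first to open every blade.

\begin{lemma}\label{lemma:windmill}
If $G$ is a windmill with $m$ blades, then $W(G)=m+1$. If a pendant vertex is attached to $w$, then under optimal play the second player collects exactly $m+1$ vertices.
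\end{lemma}

\begin{proof}
Call a position \emph{clean} if it consists of $w$ and some whole blades. A \emph{spare} vertex for such a position is a neighbor of $w$ outside it. In a clean position there are two kinds of guess.

Guessing $w$ splits each blade into singletons and at most one pair. So the guesser collects $w$ and at most one vertex from each blade, while the opponent collects at least one vertex from each blade.

Guessing a vertex $x$ of a blade $Q$ produces $|Q|-2$ singletons and one more class, which consists of $w$, the other blades, and one spare vertex from $Q$. Indeed, if $x^*\ne w$, then $\ans(x,x^*)=w$ and the spare vertex is $x^*$. If $x^*=w$, then the spare vertex is $\ans(x,w)$.

We prove by induction on $m$ that the player to move collects $m+1$ vertices of a clean position with $m$ blades, and that the other player collects $m+1$ vertices if a spare vertex $u$ is added. In the clean position, guessing $w$ yields at most $m+1$, with equality if $m=0$. Guessing in a blade yields $1+m$ by induction. This proves the first statement.

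Now add $u$. Guessing $u$ hands over the clean position, in which the opponent collects $m+1$. Guessing $w$ gives the opponent $u$ and a vertex from each blade. After a guess in a blade, the opponent can guess the new spare vertex, and then collects $m$ more by induction. This proves the second statement.
\end{proof}

We can now realize every integer allowed by Theorem~\ref{thm:bounds}(a), with the possible exception of the smallest. There is no exception when $n\equiv1\pmod{k+1}$.

\begin{theorem}\label{thm:spectrum}
Let $k$, $n$, and $j$ be positive integers with
\[
\frac{n+k}{k+1}\le j\le\frac{kn+1}{k+1}.
\]
Then some graph $G$ on $n$ vertices has treewidth at most $k$ and $W(G)=j$.
\end{theorem}

\begin{proof}
If $j\le(n+1)/2$, then $m=j-1$ satisfies $2m\le n-1\le(k+1)m$. Take a windmill with $m$ blades, of sizes between $2$ and $k+1$ and total size $n-1$.

If $j>(n+1)/2$ and $j+1\le(kn+1)/(k+1)$, then $m=n-1-j$ satisfies $2m\le n-2\le(k+1)m$. Take $m$ such blades of total size $n-2$, and attach a pendant vertex to $w$.

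In the remaining case, $j=n-m$ with $m=\lceil(n-1)/(k+1)\rceil$. Take $m$ disjoint cliques of order at most $k+1$ and total order $n-1$, and join a new vertex to one vertex of each. By guessing the new vertex, the first player concedes just one vertex per clique. So $W(G)\ge j$, and Theorem~\ref{thm:bounds}(a) gives equality.
\end{proof}

Windmills also show that Theorem~\ref{thm:bounds}(b) is sharp. Every vertex in a blade of size $r$ has degree $r-1$, so for a windmill $W(G)$ is exactly the sum in that theorem, rounded up. Using blades of size $d$ gives the following consequence.

\begin{corollary}\label{cor:degree}
For every integer $d\ge2$, there are arbitrarily large graphs of average degree less than $d$ on which, under optimal play, the first player wins with probability less than $1/d+1/n$.
\end{corollary}

\begin{remark}
These results are not caused by ties. The proof of Theorem~\ref{thm:bounds} applies to graphs with positive edge lengths and unique shortest paths. In a windmill, give length $5$ to the edges that avoid $w$ and length $4$ to the others, except that in each blade of odd size the edge from $w$ to its least neighbor gets length $3$. Shortest paths are then unique, and the answers are unchanged.
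\end{remark}

\subsection{Block graphs}

A \emph{block graph} is a graph all of whose blocks are cliques. This class includes both trees and complete graphs. A windmill of $4$-cycles holds the first player to about a third of the vertices, but the next theorem shows that the losses caused by cliques do not accumulate. Its two-sided induction is in the spirit of Milnor's inequalities for sums of games~\cite{Milnor}.

\begin{theorem}\label{thm:block}
Let $\omega\ge2$. If $G$ is a block graph on $n$ vertices whose blocks have order at most $\omega$, then
\[
W(G)\ge\frac{n-\omega+2}{2}.
\]
Equality is attained for every $n\ge\omega$ with $n\equiv\omega\pmod2$.
\end{theorem}

\begin{proof}
In a block graph shortest paths are unique, and each class induces a connected block graph with the same shortest paths. So the advantage $\beta(G)=2W(G)-n$ satisfies
\[
\beta(G)=\max_v\beta(G,v),\qquad\text{where}\qquad \beta(G,v)=1-\sum_H\beta(H)
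\]
and $H$ ranges over the graphs induced by the classes of $v$.

Call a nonempty set $X$ an \emph{end} if $X\cup\{a\}$ is a block for some $a\notin X$, and no vertex of $X$ lies in another block. Every block graph with $n\ge2$ has an end. We prove by induction on $n$ that $\beta(G)\ge2-\omega$, and that
\begin{equation}\label{eq:end}
|\beta(G)-\beta(G\smallsetminus X)|\le2\omega-|X|-2\qquad\text{for every end $X$.}
\end{equation}
The case $n=1$ is clear. Otherwise fix an end $X$, and write $G'=G\smallsetminus X$, $j=|X|$, and $D=2\omega-j-2$. Since $j\le\omega-1$, we have $j\le D$.

For every vertex $v$ of $G'$, we claim that $|\beta(G,v)-\beta(G',v)|\le D$. If $v=a$, then the difference is $j$. Otherwise the classes of $v$ in $G$ and $G'$ agree, except that $X$ is added to the class containing $a$, and we apply~\eqref{eq:end} to that class. For $v\in X$, we have $\beta(G,v)=2-j-\beta(G')$. Hence
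\[
\beta(G)\ge\beta(G')-D\qquad\text{and}\qquad\beta(G)\ge2-j-\beta(G').
\]
Adding these gives $\beta(G)\ge2-\omega$. The inductive bound $\beta(G')\ge2-\omega$ is equivalent to $2-j-\beta(G')\le\beta(G')+D$. So $\beta(G)\le\beta(G')+D$, which completes the proof of~\eqref{eq:end}.

For equality, attach $n-\omega$ pendant vertices to one vertex $w$ of $K_\omega$. The second player replies to each of these new vertices with another, until the first player guesses in the clique. If that guess is $w$, the second player collects all remaining vertices. Otherwise the second player collects $\omega-2$ singletons and moves first in a star of odd order. Either way, the first player's advantage is at most $2-\omega$.
\end{proof}

\section{An optimal player versus a random player}
\label{sec:mixed}

On a windmill, the second player must find the spare vertex at every turn. In this section we construct sparse graphs on which the second player needs no skill at all.

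\begin{theorem}\label{thm:mixed}
Let $s\ge3$ be an integer. For every sufficiently large $m$, there is a graph with more than $s^{2m-1}$ vertices and average degree less than $3s^2$ that has the following property. If the second player is random, then for every strategy of the first player, the game lasts exactly $m+1$ guesses with probability at least $1-45(\ln s)/s$.
\end{theorem}

Taking $m$ odd and $s=\lfloor\sqrt{d/3}\rfloor$ gives the following corollary, which contrasts with the lower bound of $9/16$ for trees. Taking $m$ even shows that the upper bound of $2/3$ fails just as badly.

\begin{corollary}\label{cor:mixed}
For every $d\ge27$, there are arbitrarily large graphs of average degree at most $d$ on which an optimal first player beats a random opponent with probability $O(\log d/\sqrt d)$.
\end{corollary}

\begin{remark}
Here is the idea of the proof. Almost every vertex carries a question with $q=s^2$ possible replies, and the graph is wired so that guessing the vertex asks its question. No question can be repeated. Each guess therefore divides the number of candidates by about $q$. Starting from $q^m/s$ candidates, about $s$ remain before the $m$th guess, and usually only the target remains after it. The work lies in showing that no choice of guesses disturbs this schedule.
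\end{remark}

\subsection{The construction}
\label{sec:construction}

We describe the graph for arbitrary integers $q,s\ge2$, since it will be used again in Section~\ref{sec:random}. Asymptotic notation in the proofs refers to $m\to\infty$ with $q$ and $s$ fixed.

Let $b=\lfloor m/6\rfloor$. An \emph{address} is a word $\alpha=\alpha(0)\alpha(1)\cdots\alpha(2b)$ over the alphabet $[q]$. Its last $b$ letters are its \emph{padding}. Let $X$ be a set of at least $q^{m-1}$ \emph{ordinary} vertices. Each $x\in X$ has a \emph{profile}, which consists of a \emph{question} $(\sigma,i)\in[s]\times[b]$ and $s$ addresses $x_1,\dots,x_s$. We call $\sigma$ the \emph{type} of $x$.

For each $\sigma\in[s]$ we add the following \emph{auxiliary} vertices, also said to have type $\sigma$:
\begin{compactitem}
\item a vertex $A_{\sigma,\alpha}$ for each address $\alpha$;
\item a vertex $B_{\sigma,i,c}$ for each $i\in[b]$ and $c\in[q]\cup\{*\}$;
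\item a vertex $C_{\sigma,J}$ for each $J\subseteq[q]$ of size $1$ or $2$.
\end{compactitem}
The edges are as follows.
\begin{compactitem}
\item For each $(\sigma,i)$, the vertices $B_{\sigma,i,c}$ form a clique. For each $\sigma$, the vertices $C_{\sigma,J}$ form a clique.
\item The vertex $A_{\sigma,\alpha}$ is joined to $B_{\sigma,i,\alpha(i)}$ for all $i\in[b]$, and to $C_{\sigma,J}$ whenever $\alpha(0)\in J$.
\item An ordinary vertex $x$ with question $(\sigma,i)$ is joined to all $q+1$ vertices $B_{\sigma,i,c}$, and to $A_{\rho,x_\rho}$ for all $\rho\in[s]$.
\end{compactitem}
The least labels go to the vertices $B_{\sigma,i,*}$. Next come the $C$-vertices with $|J|=1$, then those with $|J|=2$, then the remaining $B$-vertices, then the $A$-vertices, and last the ordinary vertices.

This graph is connected. There are $O(mq^{m/3})$ auxiliary vertices and edges among them, so the average degree is $2(q+s+1)+o(1)$.

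For a vertex $z$ and an ordinary vertex $y\ne z$, the following table defines a letter $f_z(y)$, the meaning of \emph{close}, and distinct vertices $g_z(1),\dots,g_z(q)$. We call these vertices the \emph{regular answers} at $z$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|l|l}
z & f_z(y) & y\text{ is close to }z\text{ if} & g_z(c)\\ \hline
\text{ordinary, question }(\sigma,i) & y_\sigma(i) & y\text{ has question }(\sigma,i)\text{, or some }y_\rho=z_\rho & B_{\sigma,i,c}\\
B_{\sigma,i,e} & y_\sigma(i) & y\text{ has question }(\sigma,i)\text{, or }y_\sigma(i)=e & B_{\sigma,i,c}\\
C_{\sigma,J} & y_\sigma(0) & y_\sigma(0)\in J & C_{\sigma,\{c\}}\\
A_{\sigma,\alpha} & y_\sigma(0) & y\text{ has type }\sigma\text{, or }y_\sigma=\alpha & C_{\sigma,\{\alpha(0),c\}}
\end{array}
\]
Our first lemma says that every guess, including an auxiliary one, reads one letter from the profile of a typical target.

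\begin{lemma}\label{lemma:answers}
Let $y\ne z$ be vertices, with $y$ ordinary. Then $\ans(z,y)=g_z(c)$ if and only if $y$ is not close to $z$ and $f_z(y)=c$.
\end{lemma}

\begin{proof}
The list of edges shows that $y$ is close to $z$ exactly when $\dist(z,y)\le2$.

Suppose that $y$ is not close to $z$, and let $c=f_z(y)$. Then $z,\,g_z(c),\,A_{\sigma,y_\sigma},\,y$ is a shortest path. In the first two rows of the table, $B_{\sigma,i,c'}$ is at distance $2$ from $y$ only when $c'=c$, and all other neighbors of $z$ have larger labels than the $B$-vertices. In the last two rows, the $C$-neighbors of $z$ precede its other neighbors, and $C_{\sigma,J'}$ is at distance $2$ from $y$ exactly when $c\in J'$. The least such neighbor is $g_z(c)$. So $\ans(z,y)=g_z(c)$ in every case.

Suppose instead that $y$ is close to $z$ and that the answer is regular. Then $\dist(z,y)=2$ and the answer is adjacent to $y$. So the answer is some $B_{\sigma,i,c}$, and $y$ has question $(\sigma,i)$. Since $z$ is not adjacent to $y$, it must be ordinary. But then $B_{\sigma,i,*}$ is a smaller valid neighbor, a contradiction.
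\end{proof}

The first player might try to gain by guessing auxiliary vertices later in the game. The next lemma will show that usually none of them remains a candidate after two guesses. Call the graph \emph{rich} if every $A$-vertex has an ordinary neighbor with each question, and every two $A$-vertices of different types have a common ordinary neighbor.

\begin{lemma}\label{lemma:auxiliary}
Suppose that the graph is rich. Let $z$ be any vertex, and let $x$ be an ordinary vertex of a different type. Then there is no auxiliary vertex $h\ne z$ for which $\ans(z,h)$ and $\ans(x,h)$ are both regular.
\end{lemma}

\begin{proof}
Let $(\sigma,i)$ be the question of $x$, and suppose that $\ans(x,h)=B_{\sigma,i,c}$ with $c\in[q]$. Each $A$-vertex is within distance $2$ of every auxiliary vertex of its own type. Hence $\dist(x,h)\le3$, and so $\dist(B_{\sigma,i,c},h)\le2$.

If $h$ did not have type $\sigma$, then $B_{\sigma,i,c}$ would be at distance $2$ from $h$, through an ordinary vertex. That vertex is also adjacent to $B_{\sigma,i,*}$, which would be a smaller valid neighbor of $x$. So $h$ has type $\sigma$. Moreover, $h$ is not of the form $B_{\sigma,j,*}$. For $j=i$ that vertex is its own answer, and for $j\ne i$ it is at distance at least $3$ from $B_{\sigma,i,c}$.

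If $z$ is ordinary and $\ans(z,h)$ is regular, then the same argument shows that $h$ has the type of $z$, a contradiction. So let $z$ be auxiliary, and consider the following table.
\[
\begin{array}{l|ccc}
 & h\text{ an $A$-vertex} & h\text{ a $B$-vertex} & h\text{ a $C$-vertex}\\ \hline
z\text{ a $B$-vertex} & 2&3&3\\
z\text{ an $A$- or $C$-vertex} & 3&3&4
\end{array}
\]
Each entry is an upper bound on $\dist(z,h)$. This follows from richness, because every $C$-vertex, and every $B_{\sigma,j,e}$ with $e\ne*$, is adjacent to an $A$-vertex of its type.

Each entry is also a lower bound on $\dist(g,h)$ for every regular answer $g$ at $z$. Indeed, $g$ is a $B$-vertex in the first row and a $C$-vertex in the second. Every path from $g$ to $h$ contains an ordinary vertex, no $C$-vertex has an ordinary neighbor, and no ordinary vertex is adjacent to $B$-vertices of two types. Thus no regular answer at $z$ is valid for $h$.
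\end{proof}

\subsection{Random profiles}

For the rest of this section, let $s\ge3$, $q=s^2$, and $|X|=M=q^m/s$. Choose the profiles independently and uniformly at random. The first player sees all the profiles before choosing a strategy, so we must control every decision tree at once.

A \emph{plan} consists of a nonempty set $\Gamma$ of words over $[q]$ of length less than $m$, closed under taking prefixes, and distinct vertices $z_\gamma$ for $\gamma\in\Gamma$. We require $z_\gamma$ to be ordinary unless $\gamma$ is the empty word $\varnothing$. An ordinary vertex $y$ \emph{reaches} the word $c_1\cdots c_j$ if each proper prefix $\gamma=c_1\cdots c_\ell$ satisfies
\[
\gamma\in\Gamma,\qquad y\ne z_\gamma,\qquad \ans(z_\gamma,y)=g_{z_\gamma}(c_{\ell+1}).
\]
By Lemma~\ref{lemma:answers}, this depends only on the profiles of $y$ and of the ordinary vertices in the plan. The plan is \emph{legal} if $z_\gamma$ reaches $\gamma$ for every nonempty $\gamma\in\Gamma$.

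An ordinary vertex outside the plan is \emph{spoiled} if
\begin{compactenum}[(i)]
\item it reaches some $\gamma\in\Gamma$ and is close to $z_\gamma$, or
\item it reaches a word of length $m$ that is also reached by an ordinary vertex with a smaller label.
\end{compactenum}

\begin{lemma}\label{lemma:plans}
With probability $1-o(1)$, the graph is rich, each type has at most $2M/s$ ordinary vertices, and every legal plan has at most $20M(\ln s)/s$ spoiled vertices.
\end{lemma}

\begin{proof}
Richness consists of $O(q^{2m/3})$ requirements. A given ordinary vertex meets a given requirement with probability $\Omega(q^{-2m/3})$, so each requirement fails with probability $\exp(-\Omega(q^{m/3}))$. This proves the first assertion. The second follows from the law of large numbers.

For the third, fix a plan, and expose the profiles of its ordinary vertices in order of the length of $\gamma$. Suppose that every vertex exposed so far reaches its word. Then the functions $f_{z_\gamma}$ along any exposed branch read distinct coordinates $(\sigma,i)$. This is because an ordinary vertex whose question is the coordinate read by $z$ is close to $z$. The next vertex $z_\gamma$ therefore reaches $\gamma$ with conditional probability at most $q^{-|\gamma|}$. Hence
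\begin{equation}\label{eq:legal}
\Pr(\text{the plan is legal})\le\prod_{\gamma\in\Gamma}q^{-|\gamma|}.
\end{equation}

Condition on profiles that make the plan legal, and expose the other ordinary vertices $y$ in increasing order. In each row of the table preceding Lemma~\ref{lemma:answers}, the probability that $y$ is close to $z_\varnothing$ is at most $1/s+o(1)$. Next, follow the letters $f_{z_\gamma}(y)$ down the plan, ignoring closeness. This selects a branch with at most $m$ vertices, which is independent of the question and the paddings of $y$. So the probability of (i) is at most
\[
\frac1s+o(1)+m\Bigl(\frac1{sb}+\frac{s}{q^{b}}\Bigr)=\frac7s+o(1).
\]
The vertex $y$ reaches a given word of length $m$ with probability at most $q^{-m}$. So the probability of (ii) is at most $Mq^{-m}=1/s$, whatever the earlier profiles are. For large $m$, each vertex is thus spoiled with conditional probability at most $9/s$. The number $Y$ of spoiled vertices therefore satisfies
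\begin{equation}\label{eq:moment}
\mathbb E\bigl[2^Y\mid\text{the plan is legal}\bigr]\le(1+9/s)^M\le e^{9M/s}.
\end{equation}

We now sum~\eqref{eq:legal} over all plans. There are $n$ choices for $z_\varnothing$, and each nonempty word is either omitted or assigned one of $M$ vertices. So the expected number of legal plans is at most
\[
n\prod_{j=1}^{m-1}\bigl(1+Mq^{-j}\bigr)^{q^j}
=n\exp\biggl(M\sum_{\ell=1}^{m-1}\frac{\ln(1+s^{2\ell-1})}{s^{2\ell-1}}\biggr)
\le n\exp\Bigl(\frac{4M\ln s}{s}\Bigr).
\]
Here we put $\ell=m-j$, and used $\ln(1+s^{2\ell-1})\le2(2\ell-1)\ln s$ and $\sum_{\ell\ge1}(2\ell-1)s^{1-2\ell}\le2/s$. By~\eqref{eq:moment} and Markov's inequality, the probability that some legal plan has $Y>20M(\ln s)/s$ is at most
\[
n\exp\Bigl(\frac Ms\bigl(9+4\ln s-20\ln2\,\ln s\bigr)\Bigr).
\]
This tends to $0$, since $\ln s>1$ and $20\ln2>13$.
\end{proof}

It remains to combine the three lemmas.

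\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Fix a graph with the properties in Lemma~\ref{lemma:plans}. It has more than $M=s^{2m-1}$ vertices, and its average degree is $2(s^2+s+1)+o(1)<3s^2$.

We may assume that the first player is deterministic, with first guess $z_\varnothing$. Call a second guess \emph{bad} if it is auxiliary or has the same type as $z_\varnothing$. By Lemma~\ref{lemma:random}(b), a bad second guess is made with probability at most $2/s+o(1)$.

Now fix the permutation in Lemma~\ref{lemma:random}(a), so that both players are deterministic. Each word $\gamma$ of length less than $m$ specifies a sequence of regular answers. If that sequence can occur, let $z_\gamma$ be the next guess. Discard every one-letter word whose guess is bad, along with its extensions. By Lemma~\ref{lemma:auxiliary}, after two regular answers along a retained branch all candidates are ordinary. So the retained words and guesses form a legal plan. It has at most $q^m/(q-1)\le2M/s$ vertices. Let $Y$ be its number of spoiled vertices.

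Suppose that the target is ordinary, outside the plan, and not spoiled, and that the second guess is not bad. By Lemma~\ref{lemma:answers}, the first $m$ guesses are wrong and receive regular answers. The position then consists of the ordinary vertices that reach one word of length $m$. If it is a singleton, the game ends with guess $m+1$. Otherwise all its vertices but one are spoiled, so this happens for at most $Y$ unspoiled targets.

Altogether, the probability that the game does not last exactly $m+1$ guesses is at most
\[
\frac2s+\frac2s+2\cdot\frac{20\ln s}{s}+o(1),
\]
which is less than $45(\ln s)/s$ for large $m$.
\end{proof}

\section{Two random players}
\label{sec:random}

In this section we determine, up to a constant factor, how unfair a game between two random players can be on large graphs of a given average degree. We begin with a lower bound that holds against every opponent.

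\begin{theorem}\label{thm:random lower}
Let $G$ have $n\ge2$ vertices and average degree at most $d$. Against any strategy, a random player wins with probability at least $1/(4d+2)$ when moving first, and at least $(1-2/n)/(4d+2)$ when moving second.
\end{theorem}

\begin{proof}
We may assume that the opponent is deterministic. Let the random player choose a guess for every set $S$ in advance, independently, and consider the resulting decision tree. If the random player wins with probability $p$, then they collect $pn$ vertices in expectation.

Call a position \emph{heavy} if the mean degree of its vertices exceeds $2d$. The maximal heavy positions in the decision tree are disjoint, so they cover at most $n/2$ vertices. In particular, at most $n/2$ vertices are children of guesses made in heavy positions.

A random guess in any other position has at most $2d$ children in expectation. Summing over positions, such guesses have at most $2dpn$ children in expectation. Every vertex of the opponent is the root or a child of a random guess. Hence $(1-p)n\le n/2+2dpn$, with $1$ added on the right if the opponent moves first. Rearranging gives both bounds.
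\end{proof}

Theorem~\ref{thm:mixed} already shows that the bounds $13/30$ and $17/30$ for trees do not extend to sparse graphs. To match Theorem~\ref{thm:random lower}, we replace the independent letters by linear functions. The last question can then separate $q$ candidates instead of $\sqrt q$.

\begin{theorem}\label{thm:random upper}
Let $q\ge13$ be prime. For every sufficiently large $m$, there is a graph with more than $q^m$ vertices and average degree less than $4q+3$ on which the game between two random players lasts exactly $m+1$ guesses with probability at least $1-15/q$.
\end{theorem}

\begin{proof}
Use the construction of Section~\ref{sec:construction} with $s=q$ and $X=\mathbb F_q^m$, identifying $[q]$ with $\mathbb F_q$. The average degree is $4q+2+o(1)$. For each question $(\sigma,i)$, choose an independent, uniformly random linear map $\lambda_{\sigma,i}\colon X\to\mathbb F_q$, and set $x_\sigma(i)=\lambda_{\sigma,i}(x)$. Choose all other letters, and the questions of the vertices, independently and uniformly. It suffices to prove the probability bound on average over these choices. Generate the guesses from a random permutation, as in Lemma~\ref{lemma:random}(a).

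For an ordinary target $t$, define a \emph{simplified game} on $X$ that uses the same permutation. After a wrong guess $x$, this game is aborted if $t$ has the same question as $x$. Otherwise it keeps the candidates $y$ that have a different question from $x$ and satisfy $f_x(y)=f_x(t)$. Given $t$ and the permutation, we expose at each step only the question asked, the candidates that share it, and its linear map. Before the $j$th guess, the questions of the candidates are then independent and uniform on the $qb-j+1$ unused questions. The maps of those questions are still independent and uniform.

Three things can go wrong during the first $m$ guesses of the simplified game. First, it may be aborted. This has probability at most
\[
\frac{m}{qb-m}=\frac6{q-6}+o(1).
\]
Second, the target may be found. For fixed profiles and permutation, at most $q^{j-1}$ targets are found at guess $j$, so this has probability less than $1/(q-1)$. Third, some map may lie in the span of those used before it. By the usual estimate for random matrices, this has probability at most $\sum_{j=1}^mq^{j-1-m}<1/(q-1)$. If none of these happens, then $t$ is the only remaining candidate, and it is found at guess $m+1$.

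We now compare with the real game. By Lemma~\ref{lemma:random}(b), with probability $1-o(1)$ the target and the first $m+1$ real guesses are all ordinary. The simplified game is independent of the paddings. So, except with probability at most $(m+2)^2q^{1-b}=o(1)$, no two distinct vertices among $t$ and the first $m+1$ simplified guesses are adjacent to the same $A$-vertex.

Assume both of these events, and that none of the three failures occurs. Suppose that the two games have made the same $j\le m$ guesses. By Lemma~\ref{lemma:answers}, the real answers were regular. The ordinary real candidates are therefore exactly the simplified candidates that share no $A$-neighbor with an earlier guess. By our assumptions, the next guess of each game lies in this set, so each is its first element in the permutation. By induction, the games agree for $m+1$ guesses.

The total failure probability is at most $6/(q-6)+2/(q-1)+o(1)$, which is less than $15/q$ for large $m$.
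\end{proof}

The parity of $m$ decides which player is favored. Together with Bertrand's postulate, the last two theorems give the following conclusion.

\begin{corollary}
Let $d\ge55$. On large graphs of average degree at most $d$, each of two random players wins with probability $\Omega(1/d)$. For either player, there are arbitrarily large such graphs on which that player wins with probability $O(1/d)$.
\end{corollary}

\section{Further questions}
\label{sec:questions}

\subsection{The value of skill}

On large graphs of average degree at most $d$, the worst winning probability of an optimal first player against a random opponent lies between $1/(d+1)$ and $O(\log d/\sqrt d)$, by Theorem~\ref{thm:bounds}(b) and Corollary~\ref{cor:mixed}. What is its true order? One can also ask what happens when the optimal player moves second. Our proof does not cover that case, because it needs the second guess to be random.

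\subsection{Stronger forms of sparsity}

Does the winning probability of a random player against another tend to $1/2$ on every growing sequence of graphs of bounded treewidth? Does it do so for bounded maximum degree? The examples of Sections~\ref{sec:mixed} and~\ref{sec:random} control only the average degree.

\subsection{Planar graphs}

By Theorem~\ref{thm:bounds}(b), an optimal first player wins with probability more than $1/7$ on every planar graph. Windmills of octahedra bring this probability down to $1/5+o(1)$. What is the right constant for large planar graphs?

\subsection{Unique shortest paths}

Windmills need either ties or unequal edge lengths, while block graphs have neither. On unweighted graphs with unique shortest paths and bounded treewidth, can the first player always win with probability at least $1/2-o(1)$?

\end{document}
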